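\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,square]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\M}{\mathcal M}
\newcommand{\F}{\mathcal F}
\newcommand{\Ec}{\mathcal E}
\newcommand{\bl}{\boldsymbol\ell}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\diag}{diag}

\title{Entry-wise Bandwidths and Minimax Rates for\\ Spectral Precision Matrices of Gaussian Time Series}
\author{Claude}
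\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Estimators of a spectral precision matrix usually smooth all entries with one bandwidth. We study when an entry can be estimated at the rate given by its own smoothness. We observe $n$ values of a $p$-dimensional stationary Gaussian series whose spectral density and its inverse are $\beta$-smooth in operator norm, $\beta\ge1$. The off-diagonal entry of interest is $\gamma$-smooth, $\beta\le\gamma\le\infty$. For $p\le n^{1-\eta}$ with fixed $\eta>0$, and with no sparsity assumption, the minimax error at a given frequency is
\[
\max_{r\ge1}\Big(\frac{p^{r-1}}{n^r}\Big)^{1/D_r},\qquad D_r=2+\frac{r-1}{r\beta}+\frac1{\max\{\gamma,r\beta\}}.
\]
This rate has $\lceil\gamma/\beta\rceil$ phases as $\log p/\log n$ increases to one. It is exact up to constants, apart from a logarithmic factor in the last phase when $\gamma/\beta$ is finite and not an integer. Band-averaged partial coherence has the rate with $\gamma=\infty$. It therefore has infinitely many phases, and within this range of $p$ it is estimable at rate $n^{-1/2}$ if and only if $p=O(n^{1-1/(4\beta)})$. Given $\beta$ and $\eta$, a data-driven bandwidth for each entry attains the entry-wise rates up to logarithms, at all entries and frequencies at once. We also find the minimax rate under frequency-specific sparsity when $p\ge n^3$. The main lower bound comes from a prior under which the mixture likelihood ratio is explicit.
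\end{abstract}

\section{Introduction}

The spectral precision matrix of a multivariate time series describes, frequency by frequency, how two components are related once all the others have been accounted for. Its zero pattern defines the conditional independence graph of a Gaussian series \citep{dahlhaus}. Its normalized entries, averaged over a frequency band, are a standard measure of direct connectivity between brain regions. Different connections can vary with frequency in very different ways, and an absent connection does not vary at all. This paper asks how much an estimator can gain from the smoothness of a single entry.

Let $(X_t)_{t\in\mathbb Z}$ be a centered stationary Gaussian series in $\RR^p$ with $\Gamma(h)=\EE[X_tX_{t-h}^\top]$. Omitting the customary factor $1/(2\pi)$, write
\[
f(\omega):=\sum_{h\in\mathbb Z}\Gamma(h)e^{-\ii h\omega},\qquad \Theta(\omega):=f(\omega)^{-1}.
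\]
We observe $X_1,\ldots,X_n$. An entry $f_{a,b}$ with $\gamma$ derivatives can be estimated at rate $n^{-\gamma/(2\gamma+1)}$ for any $p$, by smoothing one cross-periodogram. We call this the \emph{oracle rate}. An entry $\Theta_{a,b}$ depends on all of $f$. It can be smooth because rough contributions from the other components cancel, and an estimator has to reproduce this cancellation.

\subsection{Related works and knowledge gaps}

\citet{dkb} analyze a complex graphical lasso built on a periodogram averaged over $2m+1$ frequencies. Under sparsity, incoherence and a summability condition that makes $f$ Lipschitz, their entry-wise bound has order $\sqrt{\log p/m}+m/n$. This is at best $(\log p/n)^{1/3}$, however smooth the entry. They leave open the data-driven choice of $m$, and in particular the use of a different bandwidth for each off-diagonal entry. Other work on sparse estimation includes \citet{fiecas} and \citet{wsz}. \citet{kp} and \citet{dkb26} develop debiased inference with a bandwidth shared by all entries. In fixed dimension, \citet{dg} smooth the entries of a Cholesky factor separately. We know of no result that identifies the best possible rate for an entry that is smoother than the matrix.

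The closest theory concerns nonlinear functionals. For smooth integral functionals of a density, the rate has a single elbow, determined by the quadratic term \citep{bm,kerk}. A similar elbow appears when a smooth treatment effect is estimated with rough nuisance functions \citep{robins,kbrw}. With one covariate, these elbows require nuisance smoothness below $1/4$. For i.i.d.\ high-dimensional data, \citet{kv} estimate a residual variance by a polynomial expansion whose term of order $r$ has variance of order $p^{r-1}/n^r$. Their problem involves no smoothing. When smoothing and growing dimension occur together, it is not clear which order of the expansion determines the rate. We show that every order can.

\subsection{Our contributions}

Throughout, the series is Gaussian and both $f$ and $\Theta$ are $\beta$-smooth in operator norm, with $\beta\ge1$.

For $p\le n^{1-\eta}$, Theorem \ref{thm:main} gives the minimax rate for a $\gamma$-smooth entry, up to a logarithmic factor in at most one phase. When $\gamma\ge2\beta$, the oracle rate is attainable exactly when $p=O(n^{1-\gamma/(2\beta(2\gamma+1))})$. Beyond this point, terms of order $2,3,\ldots,\lceil\gamma/\beta\rceil$ take over in turn (Corollary \ref{cor:phases}). In the same range of $p$, Theorem \ref{thm:band} gives the exact order of the minimax error for band-averaged partial coherence, with no extra smoothness of the entry. Theorem \ref{thm:adapt} provides entry-wise bandwidths that require $\beta$ and $\eta$ but not $\gamma$. These results assume neither sparsity nor incoherence. For comparison, Theorem \ref{thm:sparse} treats sparse matrices with $p\ge n^3$, where there are only two phases.

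The upper bounds combine known ideas: higher-order expansion around a pilot estimate \citep{robins}, a separate subsample for each factor \citep{kl}, truncation across resolution levels \citep{kerk}, and the selection rule of \citet{gl}. The main new ingredient is the lower bound of arbitrary order in Proposition \ref{prop:lower}. We choose a prior for which the hidden parameters can be integrated out exactly. A partial fraction identity then cancels all terms of lower order.

\subsection{Organization of the paper}

Section \ref{sec:method} describes the estimators. Section \ref{sec:theory} states the results, and Section \ref{sec:disc} discusses their limits. Complete proofs are in Appendices \ref{app:prop}--\ref{app:aux}.

\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. The conjugate transpose is $A^\dagger$, the basis vectors are $e_a$, $[r]=\{1,\ldots,r\}$ and $\NN=\{0,1,\ldots\}$. For a $2\pi$-periodic scalar or matrix function $g$, put $\|g\|_\infty=\sup_\omega\|g(\omega)\|$ and $\int g=(2\pi)^{-1}\int_{-\pi}^{\pi}g(\omega)\,d\omega$. Constants $c,C>0$, and those implicit in $\lesssim$ and $\asymp$, depend only on the fixed parameters $\beta,\gamma,\eta,\M$ and, in Theorem \ref{thm:band}, on the band. All statements are for $n$ larger than such a constant. We use $1/\infty=0$, so the oracle rate for $\gamma=\infty$ is $n^{-1/2}$.

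\section{Background and methods}\label{sec:method}

\subsection{Lag windows and smoothness}

For $\ell\ge0$, let $V_\ell$ multiply the $h$th Fourier coefficient of a function by $\min\{1,(2-|h|2^{-\ell})_+\}$. This is a flat-top lag window, and it corresponds to a bandwidth of about $n2^{-\ell}$ Fourier frequencies. Put $V_{-1}=0$ and $P_\ell=V_\ell-V_{\ell-1}$. For continuous $g$ we measure smoothness by the H\"older--Zygmund norm
\[
\|g\|_{(s)}:=\sup_{\ell\ge0}2^{\ell s}\|P_\ell g\|_\infty .
\]
It is bounded by a constant times the usual H\"older norm of order $s$, and the two are equivalent when $s$ is not an integer.

\subsection{Why retuning the bandwidth is not enough}

Take $p=3$ and let $f$ have unit diagonal, $f_{1,2}=0$, and $f_{1,3}=f_{2,3}=\eps e^{-\ii k\omega}$ with $\eps=ck^{-\beta}$. Then $f$ is $\beta$-smooth uniformly in $k$, and $\Theta_{1,2}=\eps^2/(1-2\eps^2)$ is constant. A lag window that vanishes at lag $k$ turns $f$ into the identity matrix. Smoothing and then inverting therefore gives a bias of order $k^{-2\beta}$, even for a constant entry. The products of entries that make up $\Theta_{a,b}$ have to be estimated at a finer resolution than $\Theta_{a,b}$ itself.

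\subsection{Estimation at a given bandwidth}\label{sec:est}

Fix $\eta\in(0,1)$ and put
\[
R:=\lceil2/\eta\rceil,\qquad N:=\lfloor n/(2R+2)\rfloor,\qquad v_r:=p^{r-1}/n^r .
\]
Block $i$, for $0\le i\le R$, consists of the $X_t$ with $2iN<t\le(2i+1)N$. Let $\hat\Gamma^{(i)}(h)$ be the average of the $N-|h|$ products $X_tX_{t-h}^\top$ available in block $i$, and let
$\hat f^{(i)}(\omega):=\sum_{|h|\le N/2}\hat\Gamma^{(i)}(h)e^{-\ii h\omega}$.

\paragraph*{Pilot and expansion} Choose $\ell_0$ with $2^{\ell_0}\le n^{\eta/(2\beta+1)}<2^{\ell_0+1}$, and put $\tilde f=V_{\ell_0}\hat f^{(0)}$. The pilot is $G:=V_{\ell_0}(\tilde f^{-1})$ if $\tilde f$ is everywhere positive definite, and $G:=I$ otherwise. With $\Delta:=I-Gf$ we have $G=(I-\Delta)\Theta$, and hence
\begin{equation}\label{eq:neumann}
\Theta=G+\sum_{r=1}^R\Delta^rG+\Delta^{R+1}\Theta .
\end{equation}

\paragraph*{Selection of resolutions} Let $H\ge1$. For $\bl\in\NN^s$ with sum $t$ and largest coordinate $\ell_{\max}$, define
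\begin{equation}\label{eq:musigma}
\mu(\bl):=2^{-\beta t},\qquad \sigma(\bl)^2:=v_s2^{t}\min\{1,H2^{-\ell_{\max}}\}.
\end{equation}
Up to constants, these will bound the size of a product of $s$ factors at resolutions $\bl$ and the variance of its noise after smoothing at lag $H$. Let $\mathcal A_r(H)$ be the set of $\bl\in\NN^r$ such that $\sigma(\bl_S)\le\mu(\bl_S)$ for every nonempty $S\subseteq[r]$, where $\bl_S$ is the subvector indexed by $S$.

For matrix functions $A=(A_0,\ldots,A_r)$ computed from block $0$, we estimate $T_A:=A_0\Delta A_1\cdots\Delta A_r$ by
\begin{equation}\label{eq:That}
\hat T_{A,H}:=\sum_{\bl\in\mathcal A_r(H)}A_0\hat\Delta^{(1)}_{\ell_1}A_1\cdots\hat\Delta^{(r)}_{\ell_r}A_r,\qquad \hat\Delta^{(i)}_\ell:=P_\ell(I-G\hat f^{(i)}).
\end{equation}
The sum has $O((\log n)^r)$ terms. Let $A^{(r)}=(I,\ldots,I,G)$, so that $T_{A^{(r)}}=\Delta^rG$. For $L\ge0$, the estimator $\hat\Theta^{[L]}$ is the Hermitian part of
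\[
V_L\Big(G+\sum_{r=1}^R\hat T_{A^{(r)},2^L}\Big).
\]

\subsection{A data-driven bandwidth for each entry}

The error of \eqref{eq:That} after smoothing will be controlled by
\begin{equation}\label{eq:E}
\Ec(H):=\sqrt{\frac Hn}+\sum_{s=2}^R\min\Big\{(v_sH)^{1/(2+\frac{s-1}{s\beta})},\ v_s^{1/(2+\frac1\beta)}(\log n)^{s-1}\Big\}.
\end{equation}
Let $L$ and $L'$ range over the integers from $-1$ to $\frac12\log_2n$. Put $t_L=(\log n)^{R+1}\Ec(2^L)$ for $L\ge0$, and put $t_{-1}=0$ and $\hat\Theta^{[-1]}=0$. For each pair $(a,b)$ define
\[
\hat B_{a,b}(L):=\max_{L'\ge L}\Big(\big\|\hat\Theta^{[L]}_{a,b}-\hat\Theta^{[L']}_{a,b}\big\|_\infty-2t_{L'}\Big)_+ .
\]
Let $\hat L_{a,b}$ be the smallest minimizer of $\hat B_{a,b}(L)+t_L$. The final estimator has entries
\begin{equation}\label{eq:adaptive}
\hat\Theta_{a,b}:=\hat\Theta_{a,b}^{[\hat L_{a,b}]}.
\end{equation}
The choice $\hat L_{a,b}=-1$ removes the edge $(a,b)$ at all frequencies.

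\section{Theoretical properties}\label{sec:theory}

\begin{assumption}[Smooth and stable spectrum]\label{asn}
The series is real, centered, stationary and Gaussian. For fixed $\beta\ge1$ and $\M\ge2$, it satisfies $\max\{\|f\|_{(\beta)},\|\Theta\|_{(\beta)}\}\le\M$.
\end{assumption}

The assumption places the eigenvalues of $f(\omega)$ in $[(2\M)^{-1},2\M]$. It holds with $\beta=1$ when $\|f\|_\infty$, $\|\Theta\|_\infty$ and $\sum_h|h|\|\Gamma(h)\|$ are bounded, as in \citet{dkb}.

\paragraph*{Parameter classes} Let $\F(\beta)$ be the class of $p\times p$ spectral densities satisfying Assumption \ref{asn}. Fix $a\ne b$ and a frequency $\omega_0$. For $\beta\le\gamma<\infty$, let $\F(\beta,\gamma)$ be the subclass with $\|\Theta_{a,b}\|_{(\gamma)}\le\M$. Let $\F(\beta,\infty)$ be the subclass with $\Theta_{a,b}$ constant. The minimax risk over a class $\F$ is
\[
\mathcal R(\F):=\inf_{\hat\theta}\sup_{f\in\F}\EE_f\big|\hat\theta-\Theta_{a,b}(\omega_0)\big| .
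\]

\paragraph*{Rates} Define
\begin{equation}\label{eq:rho}
D_r:=2+\frac{r-1}{r\beta}+\frac1{\max\{\gamma,r\beta\}},\qquad \rho_r:=v_r^{1/D_r},\qquad \rho=\rho(\gamma):=\max_{r\ge1}\rho_r .
\end{equation}
Here $\rho_1$ is the oracle rate. If $p\le n^{1-\eta}$, the maximum is attained at some $r\le R$: since $D_r\le3$, we have $\rho_r\le n^{-1}$ for $r>R$.

\subsection{Minimax rate for an entry}

We begin with the two results behind the upper and lower bounds. Let $\PP_0$ be the law under which the blocks keep their marginal distributions but are independent. Lemma \ref{lem:blocks} transfers bounds from $\PP_0$ to the true law.

\begin{proposition}[Estimation of products]\label{prop:upper}
Let Assumption \ref{asn} hold and $p\le n^{1-\eta}$. There is an event $\mathcal G$, determined by block $0$ and of probability at least $1-n^{-4}$, on which the following hold.
\begin{enumerate}
\item[(a)] $\|G-\Theta\|_\infty+\|\Delta\|_\infty\lesssim n^{-\eta/3}$ and $\|\Delta\|_{(\beta)}\lesssim1$.
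\item[(b)] Let $1\le r\le R$, $H\ge1$ and $\max_i\|A_i\|_\infty\lesssim1$. Let $w$ be a fixed function with $\int|w|\le3$ and $\int|w|^2\le4H$. Then, for all $a',b'\in[p]$,
\[
\EE_0\Big[\Big|\int w\,(\hat T_{A,H}-T_A)_{a',b'}\Big|^2\ \Big|\ \text{block }0\Big]\lesssim\Ec(H)^2 .
\]
\end{enumerate}
\end{proposition}

\begin{proposition}[Indistinguishable mixtures]\label{prop:lower}
Let $1\le\beta\le\gamma\le\infty$ and $2\le p\le n^{1-\eta}$. There are a real function $\theta$ and two priors $\Pi_+,\Pi_-$ on spectral densities with the following properties.
\begin{enumerate}
\item[(a)] $c\rho\le\theta(\omega_0)\le\rho$. If $\gamma<\infty$ then $\|\theta\|_{(\gamma)}\le1$, and if $\gamma=\infty$ then $\theta$ is constant.
\item[(b)] Under $\Pi_\pm$, we have $\max\{\|f\|_{(\beta)},\|\Theta\|_{(\beta)}\}\le3/2$, $\Theta_{1,1}=\Theta_{2,2}=1$ and $\Theta_{1,2}=\pm\theta$.
\item[(c)] The two mixture laws of the Gaussian sample $(X_1,\ldots,X_n)$ are within $1/2$ in total variation.
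\end{enumerate}
\end{proposition}

\paragraph*{Proof sketch} Both propositions are proved in Appendix \ref{app:prop}. In Proposition \ref{prop:upper}, a noisy factor at resolution $2^\ell$ multiplies the variance by $p2^\ell/n$. The finest one contributes only $\min\{2^\ell,H\}/n$.

For Proposition \ref{prop:lower}, we divide the frequency axis into about $k$ bins. In each bin, components $1$ and $2$ are coupled to $r-1$ hidden directions in the other coordinates, with strength $\eps\asymp k^{-\beta}$. A suitable prior lets us integrate out these directions exactly. What remains of the coupling between components $1$ and $2$ is $\theta$ times a rational function of the normalized Gram matrix $W$ of the other coordinates. When $\theta\asymp\eps^r$, this function can be given a zero of order $r-1$ at one. Since $\|W-I\|^2$ is of order $n/(kp)$, the information about the sign of $\theta$ is reduced by the factor $(n/(kp))^{r-1}$.

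\begin{theorem}[Minimax rate]\label{thm:main}
Let $1\le\beta\le\gamma\le\infty$ and $2\le p\le n^{1-\eta}$. If $\gamma/\beta$ is an integer or $\gamma=\infty$, then
\[
\mathcal R(\F(\beta,\gamma))\asymp\rho .
\]
Otherwise, with $r^*=\lceil\gamma/\beta\rceil$,
\[
\rho\lesssim\mathcal R(\F(\beta,\gamma))\lesssim\rho+\rho_{r^*}(\log n)^{r^*-1}.
\]
\end{theorem}

The proof is in Appendix \ref{pf:main}. The next corollary shows that each of the first $\lceil\gamma/\beta\rceil$ terms in \eqref{eq:rho} is needed.

\begin{corollary}[Phases and the oracle threshold]\label{cor:phases}
In the setting of Theorem \ref{thm:main}, write $p=n^{1-x}$. Put $x_0=1$ and
\[
x_r:=\frac{D_{r+1}-D_r}{rD_r-(r-1)D_{r+1}},\qquad r\ge1 .
\]
\begin{enumerate}
\item[(a)] For every integer $1\le r\le\lceil\gamma/\beta\rceil$ we have $x_r<x_{r-1}$, and $\rho=\rho_r$ when $x_r\le x\le x_{r-1}$. If $r\ge\gamma/\beta$, then $x_r=0$.
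\item[(b)] If $\gamma\ge2\beta$, the minimax risk has the oracle order $n^{-\gamma/(2\gamma+1)}$ if and only if $p=O(n^{1-\gamma/(2\beta(2\gamma+1))})$.
\end{enumerate}
\end{corollary}

\begin{remark}
Take $\beta=1$. A twice differentiable entry has rate $n^{-2/5}$ up to $p=n^{4/5}$, and rate $(p/n^2)^{1/3}$ afterwards. For a constant entry, $x_r=1/(r(3r+1))$, which gives Table \ref{tab}. For $\gamma\ge2\beta$, setting $p=1$ in $\rho_2$ gives the low-smoothness rate of \citet{kbrw} with one covariate. Here growing dimension makes this term, and those of higher order, active at every $\beta\ge1$.
\end{remark}

\begin{table}[ht]
\centering
\caption{The first phases of the minimax rate for $\beta=1$ and $\gamma=\infty$.}\label{tab}
\medskip
\begin{tabular}{lcccc}
\toprule
$\log p/\log n$ & $(0,\frac34]$ & $[\frac34,\frac{13}{14}]$ & $[\frac{13}{14},\frac{29}{30}]$ & $[\frac{29}{30},\frac{51}{52}]$\\
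\midrule
Rate & $n^{-1/2}$ & $(p/n^2)^{2/5}$ & $(p^2/n^3)^{3/8}$ & $(p^3/n^4)^{4/11}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Band-averaged partial coherence}

For a fixed interval $\mathcal B\subseteq[0,\pi]$ of positive length, let
\[
\mathcal C(f):=\frac1{|\mathcal B|}\int_{\mathcal B}\frac{|\Theta_{a,b}(\omega)|^2}{\Theta_{a,a}(\omega)\Theta_{b,b}(\omega)}\,d\omega .
\]

\begin{theorem}[Minimax rate for a band average]\label{thm:band}
Let $\beta\ge1$ and $2\le p\le n^{1-\eta}$. Then
\[
\inf_{\hat{\mathcal C}}\sup_{f\in\F(\beta)}\EE_f\big|\hat{\mathcal C}-\mathcal C(f)\big|\asymp\rho(\infty)=\max_{r\ge1}\Big(\frac{p^{r-1}}{n^r}\Big)^{\frac{r\beta}{2r\beta+r-1}} .
\]
In this range, the risk is of order $n^{-1/2}$ if and only if $p=O(n^{1-1/(4\beta)})$.
\end{theorem}

The proof is in Appendix \ref{pf:band}. Only Assumption \ref{asn} is used, so the infinite sequence of phases does not depend on assuming that an entry is constant.

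\subsection{Adaptation to the smoothness of every entry}

\begin{theorem}[Entry-wise bandwidth selection]\label{thm:adapt}
Let Assumption \ref{asn} hold and $p\le n^{1-\eta}$. With probability at least $1-2n^{-2}$, the estimator \eqref{eq:adaptive} satisfies the following for all $a,b\in[p]$.
\begin{enumerate}
\item[(a)] $\|\hat\Theta_{a,b}-\Theta_{a,b}\|_\infty\le10\min_L\{\|\Theta_{a,b}-V_L\Theta_{a,b}\|_\infty+t_L\}$.
\item[(b)] If $\|\Theta_{a,b}\|_{(\gamma)}\le\M$ for some $\gamma\ge\beta$, which may depend on $(a,b)$, then
\[
\|\hat\Theta_{a,b}-\Theta_{a,b}\|_\infty\le C\rho(\gamma)(\log n)^{2R},
\]
with $C$ independent of $\gamma$. For a constant entry this holds with $\gamma=\infty$.
\item[(c)] If $\Theta_{a,b}\equiv0$, then $\hat\Theta_{a,b}\equiv0$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{pf:adapt}. By (b) and (c), the estimated graph has no false edges, and it contains every edge for which $\|\Theta_{a,b}\|_\infty$ exceeds the bound in (b).

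\begin{remark}
For $\beta=1$ and $p\le n^{1-\eta}$, we have $\rho(1)=n^{-1/3}$, and $\rho(\gamma)$ is polynomially smaller for every $\gamma>1$. In this range of $p$, the entry-wise order obtained by \citet{dkb} is thus matched up to logarithms without sparsity or incoherence. It is improved for every entry of smoothness $\gamma>1$.
\end{remark}

\subsection{Sparse matrices in very high dimension}

Let $\F_d(\beta,\gamma)$ consist of the $f\in\F(\beta,\gamma)$ such that, at each frequency, every column of $\Theta(\omega)$ has at most $d$ nonzero entries. The support may change with the frequency.

\begin{theorem}[Frequency-specific sparsity]\label{thm:sparse}
Let $1\le\beta\le\gamma\le\infty$, $p\ge n^3$, $d\ge4$ and $d\log p\le n^{1-\eta}$. Then
\[
\mathcal R(\F_d(\beta,\gamma))\asymp n^{-\gamma/(2\gamma+1)}+\Big(\frac{d\log p}n\Big)^{2\beta/(2\beta+1)} .
\]
\end{theorem}

For $\beta=1$, the largest order of $d\log p$ compatible with the oracle rate falls from $n^{1/2}$ at $\gamma=1$ to $n^{1/4}$ at $\gamma=\infty$.

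\paragraph*{Proof sketch} The proof, in Appendix \ref{pf:sparse}, follows familiar lines. The upper bound smooths a one-step correction of the kind used by \citet{dkb26}. The lower bound places the sparse mixture of \citet{ren} in each frequency bin.

\section{Discussion}\label{sec:disc}

A separate bandwidth for each entry delivers the oracle rate up to a threshold in the dimension. Past the threshold, the rate is set by indirect paths through the other components, which no procedure can distinguish from a direct connection. The length of the relevant paths increases with $p$.

Several questions remain. We have not closed the logarithmic gap in Theorem \ref{thm:main}. The estimator needs a valid value of $\beta$, and the proofs use Gaussianity and $\beta\ge1$. The constants deteriorate as $\eta\to0$, and we have not studied the finite-sample cost of splitting the series. Finally, the lower bound in Theorem \ref{thm:sparse} uses supports that change with frequency. A graph that is sparse across all frequencies together may allow a faster rate.

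\appendix

\section{Proofs of the propositions}\label{app:prop}

Facts (F1)--(F5) and Lemmas \ref{lem:filters}--\ref{lem:ring} are stated in Appendix \ref{app:aux}.

\subsection{Proof of Proposition \ref{prop:upper}: Estimation of products}

\paragraph*{The pilot} Put $\delta=2^{-\ell_0\beta}\lesssim n^{-\eta/3}$. Lemma \ref{lem:pilot}, with $S=[p]$ and $t=4\log n$, gives an event $\mathcal G$ on which $\|\tilde f-f\|_\infty\lesssim\delta$. On $\mathcal G$ we have $\|\tilde f^{-1}-\Theta\|_\infty\lesssim\delta$, and Lemma \ref{lem:filters} gives $\|G-\Theta\|_\infty\lesssim\delta$. The same bound holds for $\Delta=(\Theta-G)f$.

For $\ell\le\ell_0+1$ we get $\|P_\ell G\|_\infty\le\|P_\ell\Theta\|_\infty+C\delta\lesssim2^{-\ell\beta}$, and $P_\ell G=0$ for larger $\ell$. Hence $\|G\|_{(\beta)}\lesssim1$. Lemma \ref{lem:filters}(c) completes the proof of (a).

For (b), we work under $\PP_0$, conditionally on a value of block $0$ in $\mathcal G$.

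\paragraph*{Linear statistics} Put $\zeta^{(i)}=-G(\hat f^{(i)}-\EE\hat f^{(i)})$. If $\bl\in\mathcal A_r(H)$, the conditions with $|S|=1$ give $2^{\ell_i}\le\sqrt n$. The function $f-\EE\hat f^{(i)}$ contains only lags above $N/2$, and $G$ has degree at most $2n^{1/3}$. So $P_{\ell_i}$ annihilates their product, and
\begin{equation}\label{eq:split}
\hat\Delta^{(i)}_{\ell_i}=P_{\ell_i}\Delta+P_{\ell_i}\zeta^{(i)} .
\end{equation}
Let $\Phi$ be a fixed matrix function with Fourier coefficients $\Phi_h$. Then $\int\tr(\Phi\hat f^{(i)})$ is a quadratic form in block $i$ whose matrix has squared Frobenius norm
\[
\sum_{|h|\le N/2}\frac{\|\Phi_h\|_F^2}{N-|h|}\le\frac2N\int\|\Phi\|_F^2 .
\]
The covariance matrix of a block has norm at most $2\M$. Let $P$ be the identity or any sum of distinct operators $P_\ell$. Its multiplier is even and takes values in $[0,1]$. Moving $P$ onto $\Phi$ and using (F1), we obtain
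\begin{equation}\label{eq:lin}
\EE_0\Big|\int\tr(\Phi\,P\zeta^{(i)})\Big|^2\lesssim\frac1n\int\|\Phi\|_F^2 .
\end{equation}
The kernel of $P_\ell$ has squared $L^2$ norm at most $2^{\ell+2}$. Hence \eqref{eq:lin} gives, for fixed vectors $\alpha,\alpha'$ and any $\omega$,
\begin{equation}\label{eq:point}
\EE_0\big|\alpha^\dagger(P_\ell\zeta^{(i)})(\omega)\alpha'\big|^2\lesssim\frac{2^\ell}n|\alpha|^2|\alpha'|^2 .
\end{equation}
Sum this over a basis in one argument. It shows that multiplying an independent vector by $(P_\ell\zeta^{(i)})(\omega)$, or by its adjoint, multiplies its mean squared length by at most $Cp2^\ell/n$.

\paragraph*{Omitted terms} The series $T_A=\sum_{\bl}A_0(P_{\ell_1}\Delta)A_1\cdots(P_{\ell_r}\Delta)A_r$ converges uniformly, and its terms are bounded by $C\mu(\bl)$. If $\bl\notin\mathcal A_r(H)$, then $\mu(\bl_S)<\sigma(\bl_S)$ for some $S$. We have $\mu(\bl)=\mu(\bl_S)\mu(\bl_{S^c})$, where $\mu=1$ for the empty vector, and $\sum_{\bl_{S^c}}\mu(\bl_{S^c})\le2^R$. The omitted terms therefore total at most
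\begin{equation}\label{eq:omit}
C\sum_{s=1}^r\ \sum_{\bl\in\NN^s:\ \mu(\bl)<\sigma(\bl)}\mu(\bl)\lesssim\sqrt{\frac Hn}+\sum_{s=2}^r\sum_{\bl\in\NN^s}\min\{\mu(\bl),\sigma(\bl)\}.
\end{equation}
For $s=1$ we summed a geometric series whose terms are below $\sqrt{H/n}$.

\paragraph*{Noise terms} Insert \eqref{eq:split} into \eqref{eq:That} and expand. Let $U_{\bl,S}$ be the weighted integral of the $(a',b')$ entry of the term whose noisy factors are indexed by $S\ne\emptyset$. Choose $j\in S$ with $\ell_j$ largest. Then
\[
U_{\bl,S}=\int w\,\alpha^\dagger(P_{\ell_j}\zeta^{(j)})\,\alpha' ,
\]
where the vector functions $\alpha,\alpha'$ and the noise $\zeta^{(j)}$ are mutually independent. By the observation following \eqref{eq:point},
\[
\sup_\omega\EE_0\big[|\alpha(\omega)|^2|\alpha'(\omega)|^2\big]\lesssim\Xi:=\mu(\bl_{S^c})^2\prod_{i\in S\setminus\{j\}}\frac{p2^{\ell_i}}n .
\]
Minkowski's inequality and \eqref{eq:point} give $\EE_0|U_{\bl,S}|^2\lesssim\Xi\,2^{\ell_j}/n$. Conditioning on $\alpha,\alpha'$ and applying \eqref{eq:lin} with $\Phi=w\alpha'\alpha^\dagger$ gives $\EE_0|U_{\bl,S}|^2\lesssim\Xi H/n$. Together these yield
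\[
\|U_{\bl,S}\|_{L^2}\lesssim\mu(\bl_{S^c})\,\sigma(\bl_S).
\]
On $\mathcal A_r(H)$ we have $\sigma(\bl_S)\le\mu(\bl_S)$. So the terms with $|S|\ge2$ have total $L^2$ norm bounded by a constant times the right side of \eqref{eq:omit}.

For $S=\{j\}$, fix $\bl_{S^c}$ and first sum over all admissible $\ell_j$. This replaces $P_{\ell_j}$ by an operator $P$ allowed in \eqref{eq:lin}, so the sum has $L^2$ norm at most $C\mu(\bl_{S^c})\sqrt{H/n}$. Summing over $\bl_{S^c}$ gives $C\sqrt{H/n}$. Part (b) now follows from the next lemma. \qed

\begin{lemma}[Summation over resolutions]
For $2\le s\le R$, the sum $\sum_{\bl\in\NN^s}\min\{\mu(\bl),\sigma(\bl)\}$ is at most a constant times the $s$th summand in \eqref{eq:E}.
\end{lemma}

\begin{proof}
Splitting at the crossing point gives, for $y>0$ and $\lambda\in[1/2,1]$,
\begin{equation}\label{eq:geom}
\sum_{t\in\mathbb Z}\min\{2^{-\beta t},\sqrt y\,2^{\lambda t/2}\}\lesssim y^{1/(2+\lambda/\beta)} .
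\end{equation}
Group the vectors $\bl$ by their sum $t$ and by $j=\lfloor\ell_{\max}-t/s\rfloor\ge0$. Every coordinate is then within $s(j+1)$ of $t/s$, so a group has at most $C(j+1)^s$ members. On this group, $\sigma(\bl)^2\le v_sH2^{-j}2^{t(s-1)/s}$. Apply \eqref{eq:geom} with $y=v_sH2^{-j}$ and $\lambda=(s-1)/s$, and sum over $j$. This gives the first bound.

For the second bound, use $\sigma(\bl)^2\le v_s2^t$. At most $(t+1)^{s-1}$ vectors have sum $t$. The terms in \eqref{eq:geom}, with $y=v_s$ and $\lambda=1$, decay geometrically on both sides of a point $t\le C\log n$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:lower}: Indistinguishable mixtures}\label{pf:lower}

\paragraph*{Step 1: scales} Let $r\le R$ attain the maximum in \eqref{eq:rho}. Put
\[
k=\lceil\rho^{-1/(r\beta)}\rceil,\qquad H=\rho^{-1/\max\{\gamma,r\beta\}},\qquad\eps=c_0k^{-\beta}.
\]
The constant $c_0$ will be small, and the constants in the upper bounds below do not depend on it. Since $\rho\ge n^{-1/2}$, we have $1\le H\le k\le2\sqrt n$. The definition of $D_r$ gives
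\begin{equation}\label{eq:balance}
\rho^2\le\frac Hn\Big(\frac{pk}n\Big)^{r-1}.
\end{equation}
Also $n\rho^2/H\ge n\rho^{2+1/\gamma}\ge1$, because $\rho\ge\rho_1$. Hence
\begin{equation}\label{eq:mp}
\sqrt n/2\le n/k\le p\qquad\text{if }r\ge2 .
\end{equation}
If $r=1$, all sums and products over $i$ below are empty, the priors are point masses, and \eqref{eq:mp} is not needed.

Let $\theta=\eps^rg$. If $\gamma=\infty$, take $g=1$. Otherwise, let $g$ be the sum of two periodic smooth bumps of height one and width $1/H$, centered at $\pm\omega_0$ and mirror images of each other. In both cases $g$ is even, $0\le g\le2$, $g(\omega_0)\ge1$ and $\|g^{(j)}\|_\infty\le C_jH^j$. We have $\eps^r\asymp c_0^r\rho$, and $H^\gamma\le1/\rho$ when $\gamma<\infty$. Lemma \ref{lem:filters}(d) now gives (a).

\paragraph*{Step 2: construction} Put $\tau_i=i\eps$ for $1\le i<r$. There are real numbers $b_i$ such that
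\begin{equation}\label{eq:pf}
Q(w):=\frac{(1-w)^{r-1}}{\prod_{i}(1+\tau_iw)}=1-\sum_{i}\frac{b_iw}{1+\tau_iw},\qquad |b_i|\le C\eps^{2-r}.
\end{equation}
Indeed, $(1-Q(w))/w$ vanishes at infinity and has simple poles only at the points $-1/\tau_i$. Its partial fraction coefficients are $b_i=\tau_i(1+1/\tau_i)^{r-1}/\prod_{j\ne i}(1-j/i)$.

Fix smooth even functions $\chi,\psi:\RR\to[0,1]$. Let $\chi$ be supported in $[-\frac23,\frac23]$ with $\sum_{s\in\mathbb Z}\chi(\cdot-s)^2=1$. Let $\psi$ equal one on $[-\frac23,\frac23]$ and be supported in $[-\frac34,\frac34]$. For $0\le s\le k$ and $\omega\in[-\pi,\pi]$, put
\[
\chi_s(\omega)=\chi\Big(\frac{k|\omega|}\pi-s\Big),\qquad\psi_s(\omega)=\psi\Big(\frac{k|\omega|}\pi-s\Big),\qquad B_s=\Big\{\omega:\Big|\frac{k|\omega|}\pi-s\Big|<1\Big\}.
\]
The functions $\chi_s,\psi_s$ are even and smooth on the circle, and $\sum_s\chi_s^2=1$. Bins $B_s$ of the same parity are disjoint.

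Let $q=\lfloor(p-2)/2\rfloor$. If $p$ is odd, make the last coordinate independent white noise and ignore it. Write a vector as $y=(x_1,x_2,z^{(0)},z^{(1)})$, with two groups $z^{(0)},z^{(1)}\in\RR^q$, and let $z^{(s)}$ mean $z^{(s\bmod2)}$. Given vectors $u=(u_{s,i})$ in $\RR^q$, define real symmetric matrices $\Lambda_\pm(\omega)$ by
\begin{equation}\label{eq:Lambda}
y^\top\Lambda_\pm y=|y|^2\pm2\theta x_1x_2+\sum_{s=0}^k\sum_{i=1}^{r-1}\mathbf 1_{B_s}\Big[\tau_i(u_{s,i}^\top z^{(s)})^2+2(u_{s,i}^\top z^{(s)})\,\xi_{s,i}\Big],
\end{equation}
where
\[
\xi_{s,i}=\chi_s\cdot(\eps x_1\pm\eps^{-1}b_i\theta x_2).
\]
By \eqref{eq:pf}, $|\xi_{s,i}|\le C\eps\chi_s|x|$. Each bracket in \eqref{eq:Lambda} is at least $-\xi_{s,i}^2/\tau_i$. Thus, for every $u$,
\begin{equation}\label{eq:pos}
\Lambda_\pm\succeq\diag\big((1-C\eps)I_2,\ I_{2q}\big)\succeq I/2 .
\end{equation}
Changing the sign of $x_2$ exchanges $\Lambda_+$ and $\Lambda_-$.

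The function $\Lambda_\pm$ jumps at the ends of the bins. To remove the jumps, put
\[
\Psi=\diag\Big(I_2,\ \sum_{s\text{ even}}\psi_sI_q,\ \sum_{s\text{ odd}}\psi_sI_q\Big),\qquad f_\pm:=I+\Psi(\Lambda_\pm^{-1}-I)\Psi .
\]
This function is real, symmetric, even and positive definite, so it is the spectral density of a real Gaussian series.

\paragraph*{Step 3: membership in the class} Suppose that at some frequency the factor in $\Psi$ for one group is less than one. Then all $\chi_s$ of that parity vanish there, so the group forms a separate diagonal block of $\Lambda_\pm$. Passing from $\Lambda_\pm^{-1}$ to $f_\pm$ changes only such blocks. Hence $f_\pm^{-1}$ and $\Lambda_\pm$ have the same upper left $2\times2$ submatrix, with diagonal $1$ and off-diagonal entry $\pm\theta$. Near a jump of $\Lambda_\pm$, the group that jumps is a separate block and its factor in $\Psi$ is zero. So $f_\pm$ is smooth.

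Let $\mathcal U=\{u:\max_{s,i}|u_{s,i}|\le2\}$. For $u\in\mathcal U$ and $j\ge0$, the $j$th derivative of $\Lambda_\pm-I$ has norm at most $C_j\eps k^j$ away from the jumps. By the product rule and the formula for the derivative of an inverse, the same holds for $\Lambda_\pm^{-1}-I$, then for $f_\pm-I$, and then for $f_\pm^{-1}-I$. Lemma \ref{lem:filters}(d) gives
\[
\max\{\|f_\pm\|_{(\beta)},\|f_\pm^{-1}\|_{(\beta)}\}\le1+Cc_0\le3/2 .
\]
Thus (b) holds for any prior on $\mathcal U$.

\paragraph*{Step 4: the prior} Let $\lambda_j=\pi j/n$ for $-n<j\le n$. Let $\nu$ be the law under which the $u_{s,i}$ are independent $N(0,I_q/q)$. Define
\[
\tilde\nu(du)\propto\prod_j\det\Lambda_\pm(\lambda_j)^{-1/2}\,\nu(du).
\]
The determinants do not depend on the sign. By \eqref{eq:pos} they are at least $e^{-C\eps}$, so $\tilde\nu$ is a probability measure. On $\mathcal U$ they are at most $e^{C\eps}$, since $\Lambda_\pm-I$ has rank at most $2r$ and norm at most $C\eps$.

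For $r\ge2$, Gaussian concentration gives $\nu(\mathcal U^c)\le r(k+1)e^{-q/2}$. Also $n\eps\le c_0n/k\le c_0p$, by \eqref{eq:mp} and $\beta\ge1$. For small $c_0$ it follows that
\begin{equation}\label{eq:prior}
\tilde\nu(\mathcal U^c)\le e^{Cn\eps}\frac{\nu(\mathcal U^c)}{\nu(\mathcal U)}\le Cne^{-q/4}=o(1).
\end{equation}
Let $\Pi_\pm$ be the law of $f_\pm$ under $\tilde\nu(\cdot\mid\mathcal U)$.

\paragraph*{Step 5: the mixture likelihood} Draw $u$ from $\tilde\nu$, and then draw independent vectors $Y_j\sim N(0,\Lambda_\pm(\lambda_j)^{-1})$. Let $\PP_\pm$ be the law of $(Y_j)$. The prior cancels the normalizing constants, so $\PP_\pm$ has density proportional to
\[
\int\exp\Big(-\frac12\sum_jy_j^\top\Lambda_\pm(\lambda_j)y_j\Big)\,\nu(du).
\]
Now let $x_1,x_2\in\RR^{2n}$ collect the first two coordinates over all frequencies, and regard $\theta$ and $\chi_s$ as diagonal matrices. Let $Z_s$ have rows $(z_j^{(s)})^\top$ for $\lambda_j\in B_s$, let $W_s=Z_sZ_s^\top/q$, and let $\xi_{s,i}$ be the corresponding vector on $B_s$. Under $\nu$, the vectors $Z_su_{s,i}$ are independent with laws $N(0,W_s)$. The integral thus factors into the Gaussian integrals
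\[
\int e^{-\frac{\tau_i}2|Z_su_{s,i}|^2-\xi_{s,i}^\top Z_su_{s,i}}\,\nu(du)=\det(I+\tau_iW_s)^{-1/2}\exp\Big(\frac12\xi_{s,i}^\top W_s(I+\tau_iW_s)^{-1}\xi_{s,i}\Big).
\]
Hence, given all $z$ coordinates, $(x_1,x_2)$ is exactly Gaussian under $\PP_\pm$. It has mean zero, and its precision matrix has the quadratic form
\begin{equation}\label{eq:cond}
|x_1|^2+|x_2|^2\pm2x_1^\top\theta x_2-\sum_{s,i}\xi_{s,i}^\top W_s(I+\tau_iW_s)^{-1}\xi_{s,i}.
\end{equation}
Since $0\preceq W_s(I+\tau_iW_s)^{-1}\preceq I/\tau_i$, this precision matrix is within $C\eps$ of the identity in operator norm, for every $z$.

Only the cross term of \eqref{eq:cond} depends on the sign. Extend matrices on $B_s$ by zero. By $\sum_s\chi_s^2=I$ and \eqref{eq:pf}, the cross term is $\pm2x_1^\top Kx_2$, where
\[
K=\sum_s\chi_s\Big[I-\sum_ib_iW_s(I+\tau_iW_s)^{-1}\Big]\chi_s\theta=\sum_s\chi_s\,Q(W_s)\,\chi_s\theta .
\]
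The $z$ coordinates have the same law under $\PP_+$ and $\PP_-$, by the sign symmetry. Summands of $K$ with the same parity have disjoint supports, and $\|Q(W_s)\|\le\|I-W_s\|^{r-1}$. The chain rule for the Kullback--Leibler divergence and (F4) give
\begin{equation}\label{eq:KL}
\mathrm{KL}(\PP_+\,\|\,\PP_-)\le C\,\EE_+\|K\|_F^2\le C\max_s\EE_+\|I-W_s\|^{2(r-1)}\sum_j\theta(\lambda_j)^2 .
\end{equation}

To bound the moment when $r\ge2$, condition on $u$. Let $E$ be the orthogonal projection onto an $(r-1)$-dimensional space containing $u_{s,1},\ldots,u_{s,r-1}$. The matrix $Z_s$ has at most $Cn/k$ rows. By \eqref{eq:Lambda}, $Z_s(I-E)$ is a standard Gaussian matrix on a space of dimension $q-r+1$. By \eqref{eq:pos}, the rows of $Z_sE$ are centered Gaussian with covariance at most $2E$. Now
\[
\|I-W_s\|\le\frac1q\big\|Z_s(I-E)Z_s^\top-(q-r+1)I\big\|+\frac{r+\|Z_sE\|_F^2}q .
\]
By (F3) and \eqref{eq:mp}, the $L^{2(r-1)}$ norm of the right side is at most $C\sqrt{n/(kp)}$, uniformly in $u$. Also $\sum_j\theta(\lambda_j)^2\le C\eps^{2r}n/H$. For every $r\ge1$, \eqref{eq:KL} and \eqref{eq:balance} then give
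\[
\mathrm{KL}(\PP_+\,\|\,\PP_-)\le Cc_0^{2r}\rho^2\,\frac nH\Big(\frac n{kp}\Big)^{r-1}\le Cc_0^{2r}.
\]
For small $c_0$, Pinsker's inequality bounds the total variation distance by $1/4$.

\paragraph*{Step 6: return to the time series} By \eqref{eq:prior}, conditioning the prior on $\mathcal U$ changes each mixture by $o(1)$. Let $Y_j'$ be independent standard Gaussian vectors. Given $u$, the vectors $\Psi(\lambda_j)Y_j+(I-\Psi(\lambda_j)^2)^{1/2}Y_j'$ are independent with laws $N(0,f_\pm(\lambda_j))$. Step 3 and $k\le2\sqrt n$ allow us to apply Lemma \ref{lem:ring}. It turns these vectors into a sample $(X_1,\ldots,X_n)$, with error $o(1)$ in total variation, uniformly on $\mathcal U$. Neither map depends on $u$ or on the sign, so neither increases the distance between the mixtures. This proves (c). \qed

\section{Proofs of the theorems}

We use the following standard bound. Suppose a functional equals $\vartheta_+$ and $\vartheta_-$ under two priors whose mixture laws are within $1/2$ in total variation. Then every estimator has worst-case mean absolute error at least
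\begin{equation}\label{eq:lecam}
|\vartheta_+-\vartheta_-|/4 .
\end{equation}
To see this, integrate $|\hat\theta-\vartheta_+|+|\hat\theta-\vartheta_-|\ge|\vartheta_+-\vartheta_-|$ against the minimum of the two mixture densities. In all lower bounds we take $(a,b)=(1,2)$.

\subsection{Proof of Theorem \ref{thm:main}: Minimax rate}\label{pf:main}

The lower bound follows from Proposition \ref{prop:lower} and \eqref{eq:lecam}.

For the upper bound, note that on $\mathcal G$ the remainder in \eqref{eq:neumann} is $O(n^{-\eta(R+1)/3})=O(n^{-2/3})$. Apply Proposition \ref{prop:upper} with $H=2^L$, taking for $w$ a translate of the kernel of $V_L$. For all $a,b$ and $\omega$, we get
\begin{equation}\label{eq:fixedL}
\EE_0\big[|(\hat\Theta^{[L]}-V_L\Theta)_{a,b}(\omega)|^2\ \big|\ \text{block }0\big]\lesssim\Ec(2^L)^2\qquad\text{on }\mathcal G .
\end{equation}
Choose $L\ge0$ with $\rho^{-1/\gamma}\le2^L<2\rho^{-1/\gamma}$. Then $2^L\le2n^{1/3}$, and $\|\Theta_{a,b}-V_L\Theta_{a,b}\|_\infty\le\M\rho$.

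If $s\beta\le\gamma$, then $v_s\le\rho^{D_s}$ gives
\[
(v_s2^L)^{1/(2+\frac{s-1}{s\beta})}\le(2\rho^{D_s-1/\gamma})^{1/(D_s-1/\gamma)}\le2\rho .
\]
The case $s=1$ covers the term $\sqrt{2^L/n}$ in \eqref{eq:E}. If $s\beta\ge\gamma$, then $D_s=2+1/\beta$, so the $s$th summand in \eqref{eq:E} is at most $\rho_s(\log n)^{s-1}$. For $s>r^*=\lceil\gamma/\beta\rceil$ we have $\rho_s\le n^{-\eta/3}\rho_{r^*}$, which absorbs the logarithm. A logarithm thus remains only for $s=r^*$, and only if $r^*\beta>\gamma$. So $\Ec(2^L)$ satisfies the claimed bound.

Project $\hat\Theta^{[L]}_{a,b}(\omega_0)$ onto the disc of radius $2\M$. This does not increase the error, and it limits the contribution of $\mathcal G^c$ to the mean squared error under $\PP_0$ to $Cn^{-4}$. Lemma \ref{lem:blocks} completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:band}: Minimax rate for a band average}\label{pf:band}

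Put $\phi(\Theta)=\Theta_{a,b}\Theta_{b,a}/(\Theta_{a,a}\Theta_{b,b})$, a rational function of four entries. On $\mathcal G$, its denominator is bounded away from zero on the segment from $G$ to $\Theta$. Expand $\phi$ around $G$ to order $R$, substitute \eqref{eq:neumann}, and discard all terms with more than $R$ factors $\Delta$. The error is $O(\|\Delta\|_\infty^{R+1})=O(n^{-2/3})$.

A product of entries is an entry of a product, since $T_{a_1,b_1}T'_{a_2,b_2}=(Te_{b_1}e_{a_2}^\top T')_{a_1,b_2}$. So what remains is $\phi(G)$ plus a bounded number of entries of products $T_A$. In each of them $r\le R$, and the $A_i$ are bounded functions of $G$. Replace each $T_A$ by $\hat T_{A,1}$, average over $\mathcal B$, and project onto $[0,1]$. If the expression is undefined, return zero. Proposition \ref{prop:upper} with $w=\mathbf 1_{\mathcal B}$ and Lemma \ref{lem:blocks} bound the risk by $C\Ec(1)\lesssim\rho(\infty)$.

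For the lower bound, use Proposition \ref{prop:lower} with $\gamma=\infty$. Replace $X_t$ by $T^{-1}X_t$, where $T=I+\kappa e_1e_2^\top$ and $\kappa=1/10$. The precision matrix becomes $T^\top\Theta T$. The norms in Assumption \ref{asn} grow by a factor of at most $1.21$, so they stay below $2$. Under the two priors,
\[
\mathcal C(f)=\frac{(\kappa\pm\theta)^2}{1\pm2\kappa\theta+\kappa^2}.
\]
The derivative in $\pm\theta$ at zero is $2\kappa/(1+\kappa^2)^2>0$. The two values therefore differ by at least $c\rho(\infty)$, and \eqref{eq:lecam} applies. The last claim follows from Corollary \ref{cor:phases}(b) with $\gamma=\infty$. \qed

\subsection{Proof of Theorem \ref{thm:adapt}: Entry-wise bandwidth selection}\label{pf:adapt}

Under $\PP_0$ and given block $0$, the error in \eqref{eq:fixedL} is a Gaussian polynomial of degree at most $2R$. By (F2) with $t=10\log n$, on $\mathcal G$ it exceeds $C(\log n)^R\Ec(2^L)$ with probability at most $n^{-10}$. As a function of $\omega$, it is a trigonometric polynomial of degree below $2^{L+1}$. Use (F5) and a union bound over entries, levels and grid points. With $\PP_0$-probability at least $1-2n^{-4}$,
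\begin{equation}\label{eq:event}
\|\hat\Theta^{[L]}_{a,b}-V_L\Theta_{a,b}\|_\infty\le t_L\qquad\text{for all }a,b,L .
\end{equation}
By Lemma \ref{lem:blocks}, this event has true probability at least $1-2n^{-2}$. We work on it.

Fix $(a,b)$ and drop it from the notation. Put $B(L)=\|\Theta_{a,b}-V_L\Theta_{a,b}\|_\infty$. For $L'>L$ we have $V_{L'}V_L=V_L$, so $\|(V_{L'}-V_L)\Theta_{a,b}\|_\infty\le3B(L)$. Since $t_L$ is nondecreasing, \eqref{eq:event} gives $\hat B(L)\le3B(L)$. By the definitions of $\hat B$ and $\hat L$, for any $L$,
\[
\|\hat\Theta^{[\hat L]}_{a,b}-\hat\Theta^{[L]}_{a,b}\|_\infty\le
\begin{cases}\hat B(\hat L)+2t_L\le\hat B(L)+3t_L,&\hat L\le L,\\
\hat B(L)+2t_{\hat L}\le3\hat B(L)+2t_L,&\hat L>L.\end{cases}
\]
Adding $\|\hat\Theta^{[L]}_{a,b}-\Theta_{a,b}\|_\infty\le B(L)+t_L$ proves (a). For (b), take the level $L$ chosen in Appendix \ref{pf:main}. There $B(L)\le\M\rho$ and $\Ec(2^L)\le2R\rho(\log n)^{R-1}$. For (c), take $L=-1$ in (a). \qed

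\subsection{Proof of Theorem \ref{thm:sparse}: Frequency-specific sparsity}\label{pf:sparse}

Put $\delta=(d\log p/n)^{\beta/(2\beta+1)}$.

\paragraph*{Upper bound} Let $\tilde f=V_\ell\hat f^{(0)}$ with $2^\ell\asymp\delta^{-1/\beta}$. Apply Lemma \ref{lem:pilot} with $t=4d\log p$, and take a union bound. With probability at least $1-n^{-4}$, we have $\|(\tilde f-f)_{S,S}\|_\infty\lesssim\delta$ for all $|S|\le2d$. We work on this event.

At each frequency, let $g_a$ minimize $g^\dagger\tilde fg-2\operatorname{Re}(e_a^\top g)$ over $d$-sparse vectors, and define $g_b$ likewise. Comparing with $\Theta e_a$, the error $h_a=g_a-\Theta e_a$ satisfies $h_a^\dagger\tilde fh_a\le2|h_a^\dagger(\tilde f-f)\Theta e_a|$. Hence $|h_a|\lesssim\delta$, and similarly $|h_b|\lesssim\delta$. It follows that
\begin{equation}\label{eq:onestep}
\Theta_{a,b}-\big(g_a^\dagger e_b+e_a^\top g_b-g_a^\dagger fg_b\big)=h_a^\dagger fh_b=O(\delta^2).
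\end{equation}
Let $J(\omega)=N^{-1/2}\sum_tX_te^{-\ii t\omega}$, with the sum over block $1$. Let $H=2^L\asymp n^{1/(2\gamma+1)}$, and let $w$ be the kernel of $V_L$ centered at $\omega_0$. The estimator is
\[
\int w\,\big(g_a^\dagger e_b+e_a^\top g_b-g_a^\dagger JJ^\dagger g_b\big),
\]
projected onto the disc of radius $2\M$. It is set to zero if a minimizer does not exist.

Write $J=\bar J+J'$, where $\bar J=\EE[J\mid\text{block }0]$ and $J'$ is independent of block $0$. By Lemma \ref{lem:blocks}, the conditional mean of block $1$ has a covariance matrix of norm $O(n^{-2})$. So, with probability at least $1-n^{-4}$, all its coordinates are $O(\sqrt{\log p}/n)$. On this event, sparsity gives $|g_a^\dagger\bar J|+|g_b^\dagger\bar J|\lesssim\sqrt{d\log p/n}\le\delta$ at all frequencies.

Now condition on block $0$. The term containing $\bar J\bar J^\dagger$ is $O(\delta^2)$. The two cross terms have mean zero and, by Bessel's inequality, variance $O(\delta^2H/n)$. The term containing $J'J'^\dagger$ has variance $O(H/n)$, by the argument for \eqref{eq:lin}. Finally, $\EE J'J'^\dagger$ is within $O(n^{-2})$ of $\EE JJ^\dagger$, which is the $N$th Fej\'er mean of $f$. This mean is within $O(n^{-1/2})$ of $f$, because $f$ is H\"older continuous of order $1/2$. With \eqref{eq:onestep}, the risk is at most a constant times
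\[
\|\Theta_{a,b}-V_L\Theta_{a,b}\|_\infty+\sqrt{H/n}+\delta^2\lesssim n^{-\gamma/(2\gamma+1)}+\delta^2 .
\]

\paragraph*{Lower bound} The first term follows from Theorem \ref{thm:main} in dimension two, after appending independent white noise.

For the second, use $q$, $\chi_s$, $B_s$ and $\lambda_j$ from Appendix \ref{pf:lower}, now with $k=\lceil\delta^{-1/\beta}\rceil$ and $\eps=c_0k^{-\beta}$. Put $d'=\lfloor(d-2)/2\rfloor$. Let $u_0,\ldots,u_k\in\RR^{2q}$ be independent. Here $u_s$ equals $1/\sqrt{d'}$ on a uniformly chosen set of $d'$ coordinates in group $s\bmod2$, and is zero elsewhere. Put
\[
F=\eps\Big(\sum_s\chi_su_s\Big)(1,\pm1),\qquad
f_\pm=\begin{pmatrix}I_2&F^\top\\F&I+FF^\top\end{pmatrix},\qquad
f_\pm^{-1}=\begin{pmatrix}I_2+F^\top F&-F^\top\\-F&I\end{pmatrix}.
\]
Since $|\sum_s\chi_su_s|=1$, we have $\Theta_{1,2}=\pm\eps^2$ at every frequency. Each column of $f_\pm^{-1}$ has at most $d$ nonzero entries. Lemma \ref{lem:filters}(d) shows that $f_\pm\in\F_d(\beta,\gamma)$ for small $c_0$.

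At most $2+(k+1)d\le n^2$ coordinates are perturbed. By Lemma \ref{lem:ring}, it suffices to consider independent vectors $(x_{1,j},x_{2,j},z_j)\sim N(0,f_\pm(\lambda_j))$. The $x$ coordinates are standard Gaussian. With probability $1-o(1)$, for all $s$,
\[
m_s:=\eps^2\sum_j\chi_s(\lambda_j)^2(x_{1,j}\pm x_{2,j})^2\le C\eps^2\frac nk\le\frac{d'}6\log p .
\]
The last inequality holds for small $c_0$. Given such $x$, the matrices $Z_s$ are independent Gaussian location mixtures. The second moment of their joint likelihood ratio against white noise is
\[
\prod_s\EE\exp(m_su_s^\top u_s')\le\Big(1+\frac{d'}qp^{1/6}\Big)^{d'(k+1)}\le\exp(Cn^2p^{-5/6})=1+o(1),
\]
where $u_s'$ is an independent copy of $u_s$. We used the fact that a hypergeometric variable has a moment generating function no larger than that of the corresponding binomial variable \citep[Theorem 4]{hoeff}. Both mixtures are thus within $o(1)$ of white noise in total variation. By \eqref{eq:lecam}, the risk is at least $\eps^2/2\asymp\delta^2$. \qed

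\section{Proof of the corollary}

\subsection{Proof of Corollary \ref{cor:phases}: Phases and the oracle threshold}

We have $\rho_r=n^{-(1+(r-1)x)/D_r}$ and $0\le D_{r+1}-D_r\le1/(\beta r(r+1))$. So the denominator of $x_r$ is positive, and $\rho_{r+1}>\rho_r$ exactly when $x<x_r$. If $r+1\le\gamma/\beta$, substitution gives
\[
x_r=\frac1{\beta r(r+1)(2+1/\gamma)+r(r-1)},
\]
which is strictly decreasing in $r$ and at most $1/4$. If $r<\gamma/\beta<r+1$, the increment $D_{r+1}-D_r$ is positive and smaller than $1/(\beta r(r+1))$. Then $x_r$ is positive and smaller than the displayed expression. If $r\ge\gamma/\beta$, the increment is zero. This proves (a).

For (b), we have $x_1=\gamma/(2\beta(2\gamma+1))$ and $\rho_2/\rho_1=(p/n^{1-x_1})^{1/D_2}$. Necessity follows from the lower bound in Theorem \ref{thm:main}. Conversely, if $p=O(n^{1-x_1})$, then $x\ge x_1-o(1)>x_2+c$. Hence $\rho_r\le n^{-c}\rho_2$ for all $r\ge3$. The logarithmic term in Theorem \ref{thm:main} can occur only with $r^*\ge3$, so it is negligible. \qed

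\section{Auxiliary results}\label{app:aux}

We use the following standard facts. For (F1) and (F3) see \citet{versh}, for (F2) see \citet{janson}, and for (F5) see \citet{dl}.
\begin{enumerate}
\item[(F1)] If $Y\sim N(0,\Sigma)$ and $A$ is a complex matrix, then $Y^\top AY$ has variance at most $2\|\Sigma\|^2\|A\|_F^2$. With probability at least $1-4e^{-t}$, it is within $C\|\Sigma\|(\|A\|_F\sqrt t+\|A\|t)$ of its mean.
\item[(F2)] A complex polynomial $U$ of degree at most $2R$ in Gaussian variables satisfies $\|U\|_{L^t}\le2t^R\|U\|_{L^2}$ for $t\ge2$.
\item[(F3)] For an $m\times q$ standard Gaussian matrix $Z$, the $L^t$ norm of $\|ZZ^\top-qI\|$ is at most $C_t(\sqrt{mq}+m)$.
\item[(F4)] If $\Sigma$ and $\Sigma'$ have spectra in $[1/2,2]$, the Kullback--Leibler divergence between $N(0,\Sigma)$ and $N(0,\Sigma')$ is at most $C\min\{\|\Sigma-\Sigma'\|_F^2,\|\Sigma^{-1}-\Sigma'^{-1}\|_F^2\}$. This follows from the explicit Gaussian formula.
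\item[(F5)] By Bernstein's inequality, the supremum norm of a trigonometric polynomial of degree at most $k$ is at most twice its maximum on $8k$ equispaced points.
\end{enumerate}

\begin{lemma}[Lag windows]\label{lem:filters}
Let $s\ge1$ and $\ell\ge0$. The following hold for matrix functions, with constants depending only on $s$.
\begin{enumerate}
\item[(a)] $V_\ell$ is convolution with a kernel $\kappa_\ell$ satisfying $\int|\kappa_\ell|\le3$ and $\int\kappa_\ell^2\le2^{\ell+2}$.
\item[(b)] $\|g\|_\infty\le2\|g\|_{(s)}$ and $\|g-V_\ell g\|_\infty\le2^{-\ell s}\|g\|_{(s)}$.
\item[(c)] $\|g_1g_2\|_{(s)}\le C\|g_1\|_{(s)}\|g_2\|_{(s)}$.
\item[(d)] If $k\ge1$, $\|g\|_\infty\le\eps$ and $\|g^{(j)}\|_\infty\le\eps k^j$ for $j=\lceil s\rceil$, then $\|g\|_{(s)}\le C\eps k^s$.
\end{enumerate}
\end{lemma}

\begin{proof}
The kernel is twice one Fej\'er kernel minus another. With Parseval's identity this gives (a). Part (b) follows by summing $g=\sum_\ell P_\ell g$.

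For $\ell\ge3$, the operator $P_\ell$ annihilates $(V_{\ell-3}g_1)(V_{\ell-3}g_2)$. By (b), this product is within $C2^{-\ell s}\|g_1\|_{(s)}\|g_2\|_{(s)}$ of $g_1g_2$. Levels $\ell\le2$ are bounded by (a) and (b). This proves (c).

For (d), apply Jackson's inequality \citep{dl} to the scalar functions $\alpha^\dagger g\alpha'$, with unit vectors $\alpha,\alpha'$. It says that the error of best approximation by degree $m$ is at most $C_jm^{-j}$ times the supremum of the $j$th derivative. Hence $\|P_\ell g\|_\infty\le C\eps\min\{1,(k2^{-\ell})^j\}\le C\eps(k2^{-\ell})^s$.
\end{proof}

\begin{lemma}[Deviation of a lag-window estimator]\label{lem:pilot}
Let Assumption \ref{asn} hold, $S\subseteq[p]$, $t>0$ and $k=2^\ell\le\sqrt n$. Put $y=k(|S|+t+\log n)/n$. With probability at least $1-e^{-t}$,
\[
\|(V_\ell\hat f^{(0)}-f)_{S,S}\|_\infty\lesssim k^{-\beta}+\sqrt y+y .
\]
\end{lemma}

\begin{proof}
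The estimator is Hermitian with mean $V_\ell f$, which is within $\M k^{-\beta}$ of $f$. For a unit vector $\alpha$, the variable $\alpha^\dagger(V_\ell\hat f^{(0)})(\omega)\alpha$ is a quadratic form in block $0$. Its matrix has at most $4k$ nonzero block diagonals, with blocks of Frobenius norm at most $2/N$. So its operator norm and its squared Frobenius norm are both $O(k/n)$. Apply (F1). Take a union bound over the grid in (F5) and over a $1/4$-net of the unit sphere of $\mathbb C^S$ with at most $9^{2|S|}$ points.
\end{proof}

\begin{lemma}[Separated blocks]\label{lem:blocks}
Under Assumption \ref{asn}, the cross-covariance of two distinct blocks has operator norm $O(1/n)$. If also $p\le n^{1-\eta}$, every function $U$ of the blocks satisfies $\EE|U|\le(2\,\EE_0|U|^2)^{1/2}$.
\end{lemma}

\begin{proof}
Choose $\ell$ with $N/4<2^\ell\le N/2$. Lags between distinct blocks exceed $N$, so the cross-covariance is a submatrix of the block Toeplitz operator with symbol $f-V_\ell f$. Its norm is at most $\|f-V_\ell f\|_\infty\lesssim n^{-\beta}\le1/n$.

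Let $\Sigma$ and $\Sigma_0$ be the covariance matrices of all blocks under $\PP$ and $\PP_0$. Put $E=\Sigma_0^{-1/2}(\Sigma-\Sigma_0)\Sigma_0^{-1/2}$. Then $\|E\|\lesssim1/n$, and so $\|E\|_F^2\lesssim p/n=o(1)$. Hence $\EE_0(d\PP/d\PP_0)^2=\det(I-E^2)^{-1/2}\le2$. Apply the Cauchy--Schwarz inequality.
\end{proof}

The last lemma uses periodic embedding, as in \citet[Section 3]{gnz}.

\begin{lemma}[From independent vectors to a time series]\label{lem:ring}
Let $f$ be real, symmetric, even and smooth, with spectrum in $[1/2,2]$ and $\|f^{(12)}\|_\infty\le Cn^6$. Suppose that $f-I$ is supported on a fixed set of at most $n^2$ coordinates. Let $Y_j\sim N(0,f(\lambda_j))$ be independent, where $\lambda_j=\pi j/n$ and $-n<j\le n$. Then the law of
\[
\tilde X_t=(2n)^{-1/2}\sum_j(\cos t\lambda_j+\sin t\lambda_j)Y_j,\qquad1\le t\le n,
\]
is within $O(n^{-3})$ in total variation of that of a Gaussian sample with spectral density $f$.
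\end{lemma}

\begin{proof}
Since $f$ is even,
\[
\EE\tilde X_t\tilde X_s^\top=\frac1{2n}\sum_j\cos((t-s)\lambda_j)f(\lambda_j)=\sum_{m\in\mathbb Z}\Gamma(t-s+2nm).
\]
For $|t-s|<n$, this differs from $\Gamma(t-s)$ in norm by at most $\sum_{|h|>n}Cn^6|h|^{-12}\lesssim n^{-5}$. The two covariance matrices therefore differ by $O(n^{-3})$ in Frobenius norm. Both have spectra in $[1/2,2]$. Apply (F4) and Pinsker's inequality.
\end{proof}

\end{document}
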